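\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
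\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\bfgamma}{\boldsymbol{\gamma}}

\title{Bayes-optimal recovery for every forward matrix\\ with a single potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned potential is meant to be trained once and then used to regularize many inverse problems. For a fixed forward matrix, it is known that some potential turns the Maximum A-Posteriori (MAP) estimator into the posterior mean, but this potential depends on the matrix. We prove that for exact data the dependence can be removed. For every prior with a density and a finite second moment, one smooth potential has a MAP whose mean squared error is within any given tolerance of the Bayes risk, simultaneously for all forward matrices of all ranks. The potential is built from a digital sundial, and its Gibbs density can be prescribed almost arbitrarily. We then study the cost of this universality for Gaussian mixtures and random projections. The excess error of the best potential with $N$ convex pieces lies between two negative powers of $\log N$, so exponentially many pieces are necessary and sufficient. With noise of level $\sigma$, the best excess error over all potentials is of order $\sigma^4$, and we find its exact constant.
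\end{abstract}

\section{Introduction}\label{sec1}

We study the recovery of a random vector $\bfx\in\R^p$ with density $f$ from data
\begin{equation}\label{data}
\bfd=\bfP\bfx+\boldsymbol{\varepsilon},\qquad \boldsymbol{\varepsilon}\sim N(\mathbf{0},\sigma^2\bfI),
\end{equation}
where the noise is independent of $\bfx$. A potential $\phi$ defines the MAP estimator
\begin{equation}\label{map}
\widehat\bfx\in\arg\min_{\bfz}\ \frac1{2\sigma^2}\|\bfP\bfz-\bfd\|^2+\phi(\bfz).
\end{equation}
For $\sigma=0$ this means minimizing $\phi$ subject to $\bfP\bfz=\bfd$. Haber, Eliasof and Tenorio \cite{HET} proposed to learn $\phi$ by minimizing the mean squared error (MSE) of $\widehat\bfx$ over random matrices $\bfP$. Their Maximum Recovery MAP (MR-MAP) estimator needs no partition function. They view $\bfP$ as a random encoder and \eqref{map} as a decoder that has to serve all encoders, and they observe that a potential trained with one sampling rate remains useful at others.

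This raises a basic question. The best decoder is the posterior mean, which may use $\bfP$ in any way. In \eqref{map} the matrix enters only through the misfit, and the learned part never sees it. Can one potential be as good as the posterior mean for all forward matrices, and if so, how complicated does it have to be?

For a single problem the answer is known. Gribonval \cite{Grib} showed that the posterior mean in Gaussian denoising has the form \eqref{map}. Gribonval and Machart \cite{GM} extended this to linear inverse problems, with a potential that depends on the matrix and the noise. The optimal quadratic potential does not depend on the matrix \cite{Alberti} (see also \cite{Banert}), but it only yields the best affine estimator. Other results point to obstructions. Liu \cite{Liu} proved that for a nondegenerate compactly supported prior no potential gives the posterior mean at two noise levels. The choices that a denoising potential makes in the null space of another matrix are analyzed in \cite{LWL}, and gaps between convex penalties and Bayes procedures in high-dimensional regression are established in \cite{CM,TYR}. A simple example shows the difficulty.

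\begin{example}\label{ex:two}
Let $f$ be the equal mixture of $N(\bfmu,\bfI)$ and $N(-\bfmu,\bfI)$, and let $\sigma=0$. Write $\pi$ for the projection onto the row space of $\bfP$, and set $\pi^\perp=\bfI-\pi$ and $\bfy=\pi\bfx$. The posterior mean is
\[
\bfy+\tanh(\bfmu^\top\bfy)\,\pi^\perp\bfmu .
\]
The MAP of the true potential $-\log f$ is $\bfy+\theta\,\pi^\perp\bfmu$, where $\theta=\tanh(\bfmu^\top\bfy+\theta\|\pi^\perp\bfmu\|^2)$. The discrepancy depends on $\bfP$, and there seems to be little room to correct it. The affine subspaces $\{\bfP\bfz=\bfd\}$ of codimension $k$ form a family with $k(p-k+1)$ parameters, and we would have to prescribe the minimizer of a function of $p$ variables on each of them.
\end{example}

We show that this can nevertheless be done, to any accuracy and for every prior. The idea comes from geometric measure theory. Falconer's digital sundial \cite{Falconer} is a set with essentially arbitrary prescribed projections. It rests on the Venetian blind construction used by Davies \cite{Davies} and Talagrand \cite{Tal}; see \cite{CFMMT} for recent work. We place narrow wells of the potential on such a set, so that a typical affine subspace meets the deep wells only near its own posterior mean. We need estimates for every direction and for all dimensions at once, and therefore give a finite version of the construction. We also prove that the complexity of this potential cannot be avoided, even in Example~\ref{ex:two}.

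In Section~\ref{sec2} we define the excess recovery error and state the results. The potential is constructed in Section~\ref{sec3}. Section~\ref{sec4} contains the lower bounds for Gaussian mixtures, and Section~\ref{sec5} a discussion. An approximation lemma is proved in Appendix~\ref{app}.

\section{Definition of the Excess Recovery Error and Main Results}\label{sec2}

A \emph{potential} is a continuous function $\phi:\R^p\to\R$ that tends to $+\infty$ at infinity. It is \emph{regular} if it is $C^\infty$ and $c\|\bfz\|^2-C\le\phi(\bfz)\le C(1+\|\bfz\|^2)$ for some $c,C>0$. A regular potential has a Gibbs density $p_\phi\propto e^{-\phi}$. We define the \emph{excess recovery error} by
\begin{equation}\label{excess}
\Delta(\phi;\bfP,\sigma)=\E\,\max_{\widehat\bfx}\,\big\|\widehat\bfx-\E(\bfx\mid\bfd)\big\|^2 ,
\end{equation}
where the maximum is over all minimizers in \eqref{map}. The set of minimizers is compact and upper semicontinuous in the data, so the maximum is measurable. For every measurable choice of a minimizer,
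\[
\E\|\widehat\bfx-\bfx\|^2\le \E\|\E(\bfx\mid\bfd)-\bfx\|^2+\Delta(\phi;\bfP,\sigma),
\]
with equality when the minimizer is almost surely unique. The first term on the right is the Bayes risk. Taking the worst minimizer in \eqref{excess} prevents a tie-breaking rule from doing the work of the potential.

With noise we consider matrices with orthonormal rows, which include the pixel masks used in \cite{HET}. If $q$ is the density of $\bfd$, let $\cI(\bfP,\sigma)=\E\|\nabla\log q(\bfd)\|^2$ be its Fisher information. Tweedie's formula \cite{Efron} states that $\bfP\,\E(\bfx\mid\bfd)=\bfd+\sigma^2\nabla\log q(\bfd)$. Hence, for $\sigma>0$ and $\bfP$ of rank $k$,
\begin{equation}\label{tweedie}
\sigma^4\,\cI(\bfP,\sigma)=\E\|\bfd-\bfP\,\E(\bfx\mid\bfd)\|^2\le k\sigma^2 .
\end{equation}
This is the excess error caused by leaving the observed components as they are.

\begin{theorem}\label{thm:main}
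Let $f$ be any density on $\R^p$ with a finite second moment, and let $\eps>0$.
\begin{itemize}
\item[(i)] There is a regular potential $\phi$ such that
\[
\Delta(\phi;\bfP,0)\le\eps\qquad\text{for every matrix $\bfP$ with $p$ columns.}
\]
Given any regular potential $\phi_0$, we may also require $\|p_\phi-p_{\phi_0}\|_{L^1}\le\eps$.
\item[(ii)] For every $\sigma>0$ there is a regular potential $\phi$ such that
\[
\Delta(\phi;\bfP,\sigma)\le\sigma^4\,\cI(\bfP,\sigma)+\eps\qquad\text{for every $\bfP$ with $\bfP\bfP^\top=\bfI$.}
\]
\end{itemize}
\end{theorem}

Thus, for exact data and any distribution of encoders, the infimum of the MR-MAP risk is the Bayes risk, and one minimizing sequence serves all these distributions. Since the densities $p_{\phi_0}$ are dense in the set of all densities, the Gibbs densities of such a sequence can converge to $f$ or to any other density.

To describe the cost, let $\cC_N$ be the class of potentials of the form $\phi=\min_{i\le N}\phi_i$, where the $\phi_i:\R^p\to(-\infty,\infty]$ are convex and lower semicontinuous. It contains every potential that is convex on each of $N$ closed convex sets covering $\R^p$, such as a coercive ReLU network with $N$ activation regions. Let $\overline\Delta_k(\phi,\sigma)$ be the average of $\Delta(\phi;\bfP,\sigma)$ over uniformly distributed matrices $\bfP$ with $k$ orthonormal rows.

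\begin{theorem}\label{thm:cost}
Let $f$ be a finite mixture $\sum_l a_lN(\bfmu_l,\bfI)$ with positive weights and at least two distinct centers, and let $2\le k\le p-2$.
\begin{itemize}
\item[(i)] There are $c,C,\alpha>0$ such that for all $N\ge1$,
\[
\frac{c}{(\log 2N)^{2/(p-k)}}\ \le\ \inf_{\phi\in\cC_N}\overline\Delta_k(\phi,0)\ \le\ \inf_{\phi\in\cC_N}\sup_{\bfP}\Delta(\phi;\bfP,0)\ \le\ \frac{C}{(\log 2N)^{\alpha}} .
\]
\item[(ii)] With the infimum taken over all potentials,
\[
\lim_{\sigma\to0}\ \sigma^{-4}\inf_\phi\overline\Delta_k(\phi,\sigma)=\E_\bfP\,\cI(\bfP,0)\in(0,\infty).
\]
\end{itemize}
\end{theorem}

By (i), an excess error $\eps$ requires $\log 2N\ge c'\eps^{-(p-k)/2}$, although the posterior mean in Example~\ref{ex:two} needs a single $\tanh$. The case $N=1$ shows that convex potentials stay a fixed distance from the Bayes risk, even when the mixture is log-concave. By (ii), the noise term in Theorem~\ref{thm:main}(ii) is sharp, including its constant.

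\section{Construction of the Potential}\label{sec3}

\subsection{Motivation}

For a linear subspace $V\subset\R^p$, let $\pi_V$ be the orthogonal projection onto $V$ and $\pi_V^\perp=\bfI-\pi_V$. The distance between two subspaces is $\|\pi_V-\pi_{V'}\|$. For $\bfy\in V$ we call
\[
F(V,\bfy)=\bfy+V^\perp
\]
a \emph{flat}. If $V$ is the row space of $\bfP$, then exact data say precisely that $\bfx\in F(V,\pi_V\bfx)$. We write $B(\bfx,\rho)$ for a closed ball, $S^\rho$ for the closed $\rho$-neighborhood of $S$, and $|\cdot|$ for Lebesgue measure on the subspace at hand.

Suppose we want the flats close to $\bfx_0+V_0^\perp$ to select a point near $\bfx_0$. A well at $\bfx_0$ achieves this, but it also attracts the flats that cross it in other directions. We therefore replace it by many small wells whose projection is large on subspaces near $V_0$ and has very small measure on subspaces away from $V_0$. The wells meant for rank $k$ will lie near a $k$-dimensional set, so flats of higher codimension usually miss them. We can then handle all ranks together by making the wells for lower ranks deeper.

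In Section~\ref{sec:arch}, $c$ and $C$ denote positive constants that depend only on $p$.

\subsection{Architecture of the Wells}\label{sec:arch}

We start with the classical Venetian blind in the $(u,v)$-plane.

\begin{lemma}\label{lem:blind}
For every integer $J\ge4$ there is a set $Y\subset[-3,3]^2$, made of $J^{J+2}$ segments of length $2w$ parallel to the $v$-axis, with $1\le J^{J+2}w\le e^4$, such that:
\begin{itemize}
\item[(a)] every line $v=au+b$ with $|a|\le1/2$ and $|b|\le1$ meets $Y$;
\item[(b)] for every $|s|\le1$, the image of $Y$ under $(u,v)\mapsto u-sv$ can be covered by $C/(Jw)$ intervals of length $w$.
\end{itemize}
\end{lemma}

\begin{proof}
A segment of slope $s$ and half-width $\omega$ is a translate of $\{(sv,v):|v|\le\omega\}$. Let $|a|\le1/2$ and $|s|,|s'|\le1$. The line $v=au+b$ meets the segment centered at the origin exactly when $|b|\le\omega(1-as)$, and
\[
\frac{1-as}{1-as'}\le1+|s-s'|.
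\]
Hence a line of this kind that meets a segment of slope $s$ and half-width $\omega$ also meets the concentric segment of slope $s'$ and half-width $(1+|s-s'|)\omega$.

Set $s_0=s_{J+2}=0$ and $s_l=-1+2(l-1)/J$ for $1\le l\le J+1$. Stage $0$ is $\{0\}\times[-1,1]$. To obtain stage $l+1$, cut each segment of stage $l$ into $J$ equal pieces, and replace each piece as above with $s'=s_{l+1}$. Let $Y$ be stage $J+2$. Then (a) holds by induction.

Stage $l$ has $J^l$ segments of a common half-width $w_l$. The slopes have total variation $4$, so $1\le J^lw_l\le e^4$. Also $w_{l+1}\le2w_l/J\le w_l/2$. Each segment is centered on its parent, so $Y$ lies within $\sqrt2\sum_{i>l}w_i\le6w_l/J$ of stage $l$. With $l=0$ this gives $Y\subset[-3,3]^2$.

Given $s$, choose $1\le l\le J+1$ with $|s-s_l|\le1/J$. The image of a segment of stage $l$ has length at most $2w_l/J$. The image of $Y$ is therefore covered by $J^l$ intervals of length $20w_l/J$. This length exceeds $w=w_{J+2}$, and (b) follows.
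\end{proof}

Next we compose $k(p-k)$ blinds at decreasing scales, one for each way of tilting a flat.

\begin{lemma}\label{lem:local}
Let $\dim V_0=k\le p-1$, $\bfx_0\in\R^p$, $0<\delta<1$, and let $J\ge4$ be an integer. There are a set $S$ of at most $(J/\delta)^{CJ}$ points and a radius $\rho>0$ such that $S^{3\rho}\subset B(\bfx_0,\delta)$ and:
\begin{itemize}
\item[(a)] $F(V,\bfy)$ meets $S^\rho$ whenever $\dim V=k$, $\|\pi_V-\pi_{V_0}\|\le c\delta^2$ and $\|\pi_V\bfx_0-\bfy\|\le c\delta^2$;
\item[(b)] $|\pi_VS^{3\rho}|\le C/J$ whenever $\dim V>k$, or $\dim V=k$ and $\|\pi_V-\pi_{V_0}\|\ge\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k=0$ take $S=\{\bfx_0\}$ and $\rho=\delta/(3J)$. Let $k\ge1$, $r=p-k$ and $\kappa=\delta/p$. Use orthonormal coordinates $(\bft,\bfy)\in V_0^\perp\times V_0=\R^r\times\R^k$ with origin $\bfx_0$. We work at unit scale and shrink the result at the end. A \emph{tile} of size $s$ is a translate of $\{\mathbf 0\}\times[-s,s]^k$. A flat is \emph{admissible} if it is a graph $\bfy=\bfA\bft+\bfb$ with all $|A_{ij}|\le\kappa/3$.

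\emph{One replacement.} Take $Y$ and $w$ from Lemma~\ref{lem:blind}. For $i\le k$ and $j\le r$ let
\[
Z_{ij}=\big\{(\bft,\bfy):\ (\kappa t_j,y_i)\in Y,\quad t_l=0\ \ (l\ne j),\quad |y_l|\le2\ \ (l\ne i)\big\}.
\]
An admissible flat that meets the unit tile centered at the origin has $\|\bfb\|_\infty\le1$. We claim that it meets $Z_{ij}$. Set $t_l=0$ for $l\ne j$, and use Lemma~\ref{lem:blind}(a) to choose $t_j$ with $(\kappa t_j,A_{ij}t_j+b_i)\in Y$. Then $|t_j|\le3/\kappa$, so all coordinates of $\bfA\bft+\bfb$ are at most $2$ in absolute value, as required.

The set $Z_{ij}$ lies in $B(\mathbf 0,C/\kappa)$. It is a union of $J^{J+2}$ boxes parallel to $V_0$, each with one side $2w$ and the other sides $4$. We cover it by at most $Cs^{-k}$ tiles of size $s=\kappa w$ centered in $Z_{ij}$. Replacement $(i,j)$ substitutes these tiles for the unit tile. It acts on any other tile by translation and dilation.

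\emph{Composition.} Starting from the unit tile, apply the $D=kr$ replacements in succession, each to all tiles of the previous generation. Generation $l$ has at most $Cs^{-kl}$ tiles of size $s^l$. Let $S$ be the set of centers in generation $D$ and put $\rho=\sqrt k\,s^D$. Then $S$ has at most $(J/\delta)^{CJ}$ points. Every admissible flat that meets the unit tile meets a tile of generation $D$, and hence meets $S^\rho$. Since $s\le1/2$, the part of $S^{3\rho}$ that descends from a tile of generation $l$ lies within $Cs^l/\kappa$ of its center.

\emph{Projections.} If $\dim V>k$, then $|\pi_VS^{3\rho}|\le Cs^{-kD}s^{(k+1)D}\le C/J$.

Suppose that $\dim V=k$ and $\|\pi_V-\pi_{V_0}\|\ge\delta$. For subspaces of equal dimension this distance equals $\|\pi_V\pi_{V_0}^\perp\|$. Thus a basis vector $\bfe_j$ of $V_0^\perp$ has $\|\pi_V\bfe_j\|\ge\delta/\sqrt r$. By a dimension count, $V^\perp$ contains a nonzero vector $\tau\bfe_j+\bfv$ with $\bfv\in V_0$. It satisfies
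\[
\|\bfv\|\ge\|\pi_V\bfv\|=|\tau|\,\|\pi_V\bfe_j\|\ge|\tau|\delta/\sqrt r .
\]
In particular $\bfv\neq\mathbf 0$, and we can normalize so that $v_i=\|\bfv\|_\infty=1$ for some $i$. Then $|\kappa\tau|\le1$.

The map $\Pi(\bft,\bfy)=(\bft-y_i\tau\bfe_j,\ \bfy-y_i\bfv)$ satisfies $\pi_V\Pi=\pi_V$. On $Z_{ij}$ its $t_j$-coordinate is $\kappa^{-1}(u-\kappa\tau y_i)$ with $(u,y_i)\in Y$. Its $y_l$-coordinates with $l\ne i$ are bounded by $5$, and its remaining coordinates vanish. By Lemma~\ref{lem:blind}(b), the set $\Pi Z_{ij}$, and hence $\pi_VZ_{ij}$, is covered by $C(\kappa J)^{-1}w^{-k}$ balls of radius $w$.

If $(i,j)$ is replacement number $l+1$, then $S^{3\rho}$ lies within $Cs^{l+1}/\kappa=Cws^l$ of a union of $Cs^{-kl}$ translates of $s^lZ_{ij}$. Therefore
\[
|\pi_VS^{3\rho}|\le C\,s^{-kl}\,(\kappa J)^{-1}w^{-k}\,(ws^l)^k=\frac{C}{\kappa J}.
\]

\emph{Scaling.} We have $S^{3\rho}\subset B(\mathbf 0,C/\kappa)$. A dilation by a small constant times $\delta^2$ moves this set into $B(\mathbf 0,\delta)$ and gives (b). Before the dilation, a flat with $\|\pi_V-\pi_{V_0}\|\le c\delta$ that passes within $1/2$ of the origin is admissible and meets the unit tile. This gives (a).
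\end{proof}

We can now imitate an arbitrary data-consistent Lipschitz decoder. Let $\bfh(V,\bfy)\in\R^p$ be defined for all subspaces $V$ and all $\bfy\in V$. Assume that $\bfh$ is bounded by $\Lambda\ge1$ and is $\Lambda$-Lipschitz for the metric $\|\pi_V-\pi_{V'}\|+\|\bfy-\bfy'\|$. The decoder
\begin{equation}\label{decoder}
\bfg(V,\bfy)=\bfy+\pi_V^\perp\bfh(V,\bfy)\ \in\ F(V,\bfy)
\end{equation}
is then $2\Lambda$-Lipschitz.

\begin{proposition}\label{prop:realize}
Let $\phi_0\ge0$ be a regular potential, $L\ge1$, $R=L+\Lambda+1$ and $\eps,\eta\in(0,1)$. There are a potential $\phi\le\phi_0$, a number $\rho>0$ and compact sets $K_V\subset V$ with $|K_V|\le\eta$ and $K_{\{\mathbf 0\}}=\emptyset$, such that:
\begin{itemize}
\item[(a)] $\phi_0-\phi$ vanishes outside a subset of $B(\mathbf 0,R)$ of volume at most $\eta$, and it is bounded by a constant independent of $\eps$ and $\eta$;
\item[(b)] for every subspace $V$, every $\bfy\in V\setminus K_V$ with $\|\bfy\|\le L$, and every $\bfz\in\R^p$,
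\begin{equation}\label{implication}
\phi(\bfz)\le\min_{F(V,\bfy)}\phi\quad\text{and}\quad\|\pi_V\bfz-\bfy\|\le\rho
\qquad\Longrightarrow\qquad\|\bfz-\bfg(V,\bfy)\|\le\eps .
\end{equation}
\end{itemize}
The potential can be chosen regular. If $\phi_0$ is convex, it can instead be chosen in $\cC_N$ with $\log N\le(2\Lambda L/(\eps\eta))^C$.
\end{proposition}

\begin{proof}
Put $\delta=\eps/(7\Lambda R)$. For each $k\le p-1$, choose a net of mesh $c\delta^2/R$ in the set of pairs $(V,\bfy)$ with $\dim V=k$ and $\|\bfy\|\le L$. List the points of all these nets as $(V_i,\bfy_i)$, $i\le n$, where $n\le(R/\delta)^C$. Set $k_i=\dim V_i$ and $\bfx_i=\bfg(V_i,\bfy_i)$. Then $\pi_{V_i}\bfx_i=\bfy_i$ and $\|\bfx_i\|\le R-1$.

Apply Lemma~\ref{lem:local} to each $(V_i,\bfx_i)$ with $J=\lceil Cn/\eta\rceil+4$ to obtain $S_i$ and $\rho_i$, and let $\rho=\min_i\rho_i$. Define $K_V$ as the union of the sets $\pi_VS_i^{3\rho_i}$ over all $i$ for which
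\begin{equation}\label{wrong}
k_i<\dim V,\qquad\text{or}\qquad k_i=\dim V\ \text{ and }\ \|\pi_V-\pi_{V_i}\|\ge\delta .
\end{equation}
Then $|K_V|\le\eta$ and $K_{\{\mathbf 0\}}=\emptyset$.

Let $M=1+\max_{B(\mathbf 0,R)}\phi_0$ and $M_k=8^{p-k}M$. We take $\phi=\phi_0-\beta$, with either
\[
\beta=\sum_{k=0}^{p-1}M_k\zeta_k
\qquad\text{or}\qquad
\beta(\bfz)=\max_i\,\max_{\bfx\in S_i}\,M_{k_i}\Big(1-\frac{\|\bfz-\bfx\|^2}{4\rho_i^2}\Big)_+ .
\]
Here $\zeta_k$ is a smooth function with values in $[0,1]$ that equals $1$ on $\bigcup_{k_i=k}S_i^{\rho_i}$ and vanishes outside $\bigcup_{k_i=k}S_i^{2\rho_i}$. The first choice makes $\phi$ regular. For convex $\phi_0$, the second makes $\phi$ a minimum of at most $1+n(J/\delta)^{CJ}$ convex functions, which gives the bound on $N$. In both cases $\beta\le2M_0$, and $\beta$ vanishes outside $K_{\R^p}\subset B(\mathbf 0,R)$. This proves (a). Moreover,
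\begin{equation}\label{depth}
\beta\ge\tfrac34M_{k_i}\ \text{ on }S_i^{\rho_i},\qquad
\beta\le\tfrac17M_k\ \text{ outside }\bigcup_{k_i\le k}S_i^{2\rho_i}.
\end{equation}

Let $V,\bfy,\bfz$ satisfy the hypotheses of (b), and let $k=\dim V$. If $k=p$, then $\|\bfz-\bfg\|=\|\bfz-\bfy\|\le\rho\le\eps$. Suppose $k<p$. The nearest point of the net of rank $k$ satisfies
\[
\|\pi_V\bfx_i-\bfy\|\le R\|\pi_V-\pi_{V_i}\|+\|\bfy_i-\bfy\|\le c\delta^2 .
\]
By Lemma~\ref{lem:local}(a) and \eqref{depth}, we get $\phi(\bfz)\le M-\frac34M_k\le-\frac58M_k$. As $\phi_0\ge0$, the second part of \eqref{depth} shows that $\bfz\in S_j^{2\rho_j}$ for some $j$ with $k_j\le k$. It follows that $\bfy\in\pi_VS_j^{3\rho_j}$.

Since $\bfy\notin K_V$, the index $j$ does not satisfy \eqref{wrong}. Thus $\|\pi_V-\pi_{V_j}\|<\delta$, and $\|\bfy-\bfy_j\|\le\|\bfy-\pi_V\bfx_j\|+R\delta\le(1+R)\delta$. We conclude that
\[
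\|\bfz-\bfg(V,\bfy)\|\le\|\bfz-\bfx_j\|+\|\bfg(V_j,\bfy_j)-\bfg(V,\bfy)\|\le\delta+2\Lambda(2+R)\delta\le\eps .\qedhere
\]
\end{proof}

\subsection{Fitting the Potential to the Prior}

Fix $\sigma\ge0$ and let $\widetilde\bfx=\bfx+\sigma\bfxi$, where $\bfxi\sim N_p(\mathbf 0,\bfI)$ is independent of $\bfx$. In both parts of Theorem~\ref{thm:main} we may take the data to be $\bfy=\pi_V\widetilde\bfx$, where $V$ is the row space of $\bfP$. For $\sigma>0$ this corresponds to $\bfy=\bfP^\top\bfd$, and the misfit is $\|\pi_V\bfz-\bfy\|$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:approx}
For every $\eps>0$ there is a bounded Lipschitz function $\bfh$ such that
$\E\|\pi_V^\perp(\bfh(V,\bfy)-\E(\bfx\mid\bfy))\|^2\le\eps$ for all subspaces $V$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps<1$ and $\phi_0\ge0$, and in (ii) we take $\phi_0=\|\cdot\|^2$. Take $\bfh$ from Lemma~\ref{lem:approx} and the regular potential $\phi$ from Proposition~\ref{prop:realize}, with $L$ and $\eta$ chosen below. We use $\phi$ when $\sigma=0$, and $\lambda\phi$ with a small $\lambda>0$ when $\sigma>0$. Comparing a MAP with the points of the flat $F(V,\bfy)$, which contains $\bfy$, gives in both cases
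\[
\phi(\widehat\bfx)\le\min_{F(V,\bfy)}\phi\le\phi_0(\bfy),\qquad
\|\pi_V\widehat\bfx-\bfy\|^2\le2\lambda\sigma^2\big(\phi_0(\bfy)-\min\phi\big).
\]
We choose $\lambda$ last, so that the final expression is at most $\rho^2$ for $\|\bfy\|\le L$. Then \eqref{implication} applies to every MAP when $\|\widetilde\bfx\|\le L$ and $\bfy\notin K_V$.

For arbitrary data, either $\|\widehat\bfx\|\le R$ or $\phi_0(\widehat\bfx)=\phi(\widehat\bfx)\le\phi_0(\bfy)$. Hence $\|\widehat\bfx-\bfg(V,\bfy)\|\le C_1\max(L,\|\widetilde\bfx\|)$, where $C_1$ depends only on $\phi_0$ and $\Lambda$. Therefore
\begin{equation}\label{master}
\E\max_{\widehat\bfx}\|\widehat\bfx-\bfg(V,\bfy)\|^2\le\eps^2
+C_1^2L^2\,\mathbb P\big(\bfy\in K_V,\ \|\widetilde\bfx\|\le L\big)
+C_1^2\,\E\big(\|\widetilde\bfx\|^2\,1_{\|\widetilde\bfx\|>L}\big).
\end{equation}
Choose $L$ to make the last term at most $\eps^2$. The event in the middle term confines $\widetilde\bfx$ to a set of volume at most $(2L)^p\eta$. Since $\widetilde\bfx$ has a density, this term is at most $\eps^2$ for all $V$ once $\eta$ is small.

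By \eqref{decoder} and Lemma~\ref{lem:approx},
\[
\E\|\bfg(V,\bfy)-\E(\bfx\mid\bfy)\|^2\le\E\|\bfy-\pi_V\E(\bfx\mid\bfy)\|^2+\eps .
\]
The first term on the right is zero if $\sigma=0$. If $\sigma>0$ it equals $\sigma^4\cI(\bfP,\sigma)\le p\sigma^2$, by \eqref{tweedie}. The triangle inequality in $L^2$ now gives both bounds on $\Delta$, after renaming $\eps$.

Finally, Proposition~\ref{prop:realize}(a) shows that $\|e^{-\phi}-e^{-\phi_0}\|_{L^1}\to0$ as $\eta\to0$ with $L$ fixed. This proves the statement about Gibbs densities.
\end{proof}

\section{Recovery of Gaussian Mixtures}\label{sec4}

We now prove Theorem~\ref{thm:cost}. In this section $f$ and $k$ are as in that theorem, $r=p-k$, and constants may depend on $f$. We merge equal components, so that the centers are distinct.

\subsection{Geometry of the Posterior Mean}

The flats $F(V,\bfy)$ with $\dim V=k$ form a connected real-analytic manifold $\cA$. It carries the measure $dF=d\bfy\,dV$, where $dV$ is the uniform distribution. Let $q_\sigma(F)$ be the density of the data at $\bfy$, and let $\bfm_\sigma(F)$ be the posterior mean. Both are analytic in $(F,\sigma)$, and $q_\sigma>0$. We drop the subscript when $\sigma=0$. Then $\bfm(F)\in F$, and
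\begin{equation}\label{avg}
\overline\Delta_k(\phi,\sigma)=\int_\cA\max_{\widehat\bfx}\|\widehat\bfx-\bfm_\sigma(F)\|^2\,q_\sigma(F)\,dF .
\end{equation}

For a skew-symmetric matrix $\Omega$, let $\Phi_\Omega(F)$ be the flat obtained by rotating $F$ by $e^\Omega$ about the point $\bfm(F)$. Let $X_\Omega=\frac{d}{d\tau}\Phi_{\tau\Omega}|_{\tau=0}$ be the corresponding vector field on $\cA$. If $\bfm(F)$ minimized $\phi$ on $F$, such a rotation could not increase $\min_F\phi$. Both lower bounds come from the fact that these fields are not integrable. The same kind of obstruction appears in the integrability problem of utility theory \cite{Sam}.

\begin{lemma}\label{lem:bracket}
There is an open set $\cA'\subset\cA$ of full measure at each point of which:
\begin{itemize}
\item[(a)] the fields $X_\Omega$ and $[X_\Omega,X_{\Omega'}]$ span the tangent space of $\cA$;
\item[(b)] the derivatives $X_\Omega\bfm$ span $V^\perp$.
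\end{itemize}
\end{lemma}

\begin{proof}
In orthonormal coordinates $(\bft,\bfy)\in\R^r\times\R^k$, write flats as graphs $\bfy=\bfA\bft+\bfb$, and write $\bfm=(\bfgamma,\bfA\bfgamma+\bfb)$ with $\bfgamma=\bfgamma(\bfA,\bfb)$. The $X_\Omega$ span the variations of the flat that keep the point $\bfm$ on it. So do the fields
\[
X_{ij}=\partial_{A_{ij}}-\gamma_j\,\partial_{b_i}.
\]
Define $\bfH=\int(\bft-\bfgamma)(\bft-\bfgamma)^\top f(\bft,\bfA\bft+\bfb)\,d\bft$ and $Q=\int f(\bft,\bfA\bft+\bfb)\,d\bft$. Applying $X_{ij}$ to the identity $\int(t_l-\gamma_l)f(\bft,\bfA\bft+\bfb)\,d\bft=0$ gives
\[
Q\,X_{ij}\gamma_l=\int(t_j-\gamma_j)(t_l-\gamma_l)\,\partial_{y_i}f\,d\bft=\partial_{b_i}H_{jl}.
\]
Consequently,
\[
Q\,[X_{ij},X_{i'l}]=(\partial_{b_{i'}}H_{jl})\,\partial_{b_i}-(\partial_{b_i}H_{jl})\,\partial_{b_{i'}} .
\]
If $\nabla_\bfb H_{jl}\ne\mathbf 0$, these brackets span its orthogonal complement in $\R^k$ as $i,i'$ vary. Thus (a) holds wherever $\nabla_\bfb H_{11}$ and $\nabla_\bfb H_{12}$ are linearly independent. Since $X_{ij}\bfm=(X_{ij}\bfgamma,\bfA X_{ij}\bfgamma)$, statement (b) holds wherever some directional derivative of $\bfH$ in $\bfb$ is invertible.

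Both (a) and (b) are maximal rank conditions on analytic data over a connected manifold. It therefore suffices to verify them at one flat. Choose the coordinates so that no coordinate of any difference of two centers vanishes, and write $\bfmu_l=(\bft_l,\bfb_l)$. At $\bfA=\mathbf 0$, with $Q_l=a_l(2\pi)^{-k/2}e^{-\|\bfb-\bfb_l\|^2/2}$, we have $Q=\sum_lQ_l$ and
\[
\bfH=Q\,\bfI+\frac1Q\sum_{l<l'}Q_lQ_{l'}\,(\bft_l-\bft_{l'})(\bft_l-\bft_{l'})^\top .
\]
As $k\ge2$, there is a unit vector $\bfe\in\R^k$ that is neither parallel nor orthogonal to any $\bfb_l-\bfb_{l'}$ with $l\ne l'$. Order the centers so that $\bfe^\top\bfb_l$ decreases, and let $\bfb=s\bfe$ with $s\to\infty$. Each ratio $Q_{l+1}/Q_l$ decays exponentially, and $\nabla\log Q_l=\bfb_l-\bfb=O(s)$. Hence, up to exponentially small errors,
\[
\frac{\nabla_\bfb H_{11}}{Q_1}=\bfb_1-s\bfe,\qquad
\frac{\nabla_\bfb H_{12}}{c_0Q_2}=\bfb_2-s\bfe,\qquad
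\frac{\partial_\bfe\bfH}{Q_1}=(\bfe^\top\bfb_1-s)\,\bfI ,
\]
where $c_0\ne0$ is the product of the first two coordinates of $\bft_1-\bft_2$. The exterior product of the first two vectors is $s\,\bfe\wedge(\bfb_1-\bfb_2)+O(1)$. Both conditions therefore hold for large $s$.
\end{proof}

\subsection{Recovery with Convex Pieces}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cost}(i)]
For exact data the posterior mean has the form \eqref{decoder} with
\[
\bfh(V,\bfy)=\frac{\sum_la_l\,\bfmu_l\,\exp(\bfmu_l^\top\bfy-\bfmu_l^\top\pi_V\bfmu_l/2)}{\sum_la_l\exp(\bfmu_l^\top\bfy-\bfmu_l^\top\pi_V\bfmu_l/2)},
\]
which is bounded and Lipschitz. Apply Proposition~\ref{prop:realize} with $\phi_0=\|\cdot\|^2$, $L=1/\eps$ and $\eta=\eps^4$. We obtain $\phi\in\cC_N$ with $\log N\le C\eps^{-C}$. The derivation of \eqref{master} did not use smoothness. The density of $\bfy$ is at most $1$ and $\E\|\bfx\|^4<\infty$, so \eqref{master} gives $\Delta(\phi;\bfP,0)\le C\eps^2$ for all $\bfP$. This proves the bound for large $N$. For the remaining $N$ use $\phi_0$ and enlarge $C$.
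\end{proof}

The lower bound shows that wells with few convex pieces cannot hide from flats in other directions. We use Kaufman's Fourier approach to projections \cite{Kauf}. The logarithm counts scales, as in C\'ordoba's bound for Kakeya sets \cite{Cord}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cost}(i)]
Suppose that there are $\phi_n\in\cC_{N_n}$ with $\overline\Delta_k(\phi_n,0)(\log2N_n)^{2/r}\to0$. Choose $\eps_n\in(0,1)$ tending to zero such that
\[
\overline\Delta_k(\phi_n,0)/\eps_n^2\to0,\qquad \eps_n^r\log2N_n\to0 .
\]
Put $\delta_n=\eps_n/N_n$. Then $N_n\delta_n\to0$ and $\eps_n^r\log(2/\delta_n)\to0$.

\emph{Step 1: a patch of flats.} Fix $F_0\in\cA'$. If $U\subset\cA'$ is a small enough coordinate ball around $F_0$, then for all $\bfz\in\R^p$ and $\tau,\tau'>0$,
\begin{equation}\label{volume}
\big|\{F\in U:\ \dist(\bfz,F)\le\tau,\ \|\bfm(F)-\bfz\|\le\tau'\}\big|\le C\tau^k(\tau')^r .
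\end{equation}
To see this, write $\bfz=(\bft,\bfy)$ and consider the map
\[
(\bfA,\bfb)\mapsto(\bfA\bft+\bfb-\bfy,\ \bfgamma(\bfA,\bfb)-\bft)\in\R^k\times\R^r .
\]
At $F_0$, and for $\bfz=\bfm(F_0)$, the derivative of the first component in $\bfb$ is the identity. The $X_{ij}$ annihilate the first component, and their derivatives of the second span $\R^r$ by Lemma~\ref{lem:bracket}(b). The map is thus a submersion. The inverse function theorem with parameters gives \eqref{volume} for $\bfz$ in a neighborhood of $\bfm(F_0)$. Shrink $U$ so that $\bfm(\overline U)$ lies in the interior of this neighborhood. For any other $\bfz$ the set in \eqref{volume} is empty unless $\tau'\ge c$, and then the trivial bound $C\tau^k$ suffices.

Call $F$ \emph{good} if all minimizers of $\phi_n$ on $F$ are within $\eps_n$ of $\bfm(F)$. Since $q$ is bounded below on $U$, \eqref{avg} shows that the measure of the flats in $U$ that are not good tends to zero.

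\emph{Step 2: a sublevel set.} Let $s_n$ be a median of $F\mapsto\min_F\phi_n$ on $U$. For $R\ge0$ consider
\[
\{\phi_n<s_n\}\ \cup\ \big(\{\phi_n\le s_n\}\cap B(\mathbf 0,R)\big).
\]
This is a union of at most $2N_n$ convex sets. As $R$ grows, the intersection of a compact convex set with $B(\mathbf 0,R)$ first appears as a single point and then varies continuously in the Hausdorff metric. The volumes of its projections are therefore continuous in $R$, and so is the measure of the flats in $U$ that meet the displayed set. This measure is at most $|U|/2$ for $R=0$ and at least $|U|/2$ for large $R$. Fix an $R$ for which it equals $|U|/2$, and call the set $Z_n$. If a flat meets $Z_n$, then its minimizers of least norm belong to $Z_n$.

Let $\chi_n$ be the indicator of the flats in $\cA$ that meet $Z_n$. Along a subsequence, $\chi_n$ converges weak-$*$ in $L^\infty(\cA)$ to a Borel function $\chi:\cA\to[0,1]$, and
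\begin{equation}\label{half}
\int_U\chi\,dF=|U|/2 .
\end{equation}
For each good $F\in U$ that meets $Z_n$, choose measurably a minimizer $\bfz_n(F)$ of least norm. Let $\nu_n$ be the image under $\bfz_n$ of the measure $dF$ on these flats. The measures $\nu_n$ are carried by $Z_n$ and by a fixed ball. They converge weakly to the image $\nu$ of $1_U\chi\,dF$ under $\bfm$. By \eqref{volume},
\begin{equation}\label{frostman}
\nu_n(B(\bfz,\tau))\le C\tau^k(\tau+\eps_n)^r .
\end{equation}
In particular, $\nu$ has a bounded density.

\emph{Step 3: strong convergence of the projections.} For a measure $\mu$ with a density, let $T\mu(V,\bfy)$ be the density at $\bfy$ of its projection onto $V$. The Fourier transform of this projection is the restriction of $\widehat\mu$ to $V$. Plancherel's theorem and polar coordinates give
\begin{equation}\label{slice}
\|T\mu\|_{L^2(\cA)}^2=c\int_{\R^p}|\widehat\mu(\bfxi)|^2\,\|\bfxi\|^{-r}\,d\bfxi ,
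\end{equation}
also for signed measures. Let $\psi$ be a smooth probability density supported in the unit ball, and let $\psi_\tau=\tau^{-p}\psi(\cdot/\tau)$. Since $|\widehat\psi|\ge\cos1$ on the unit ball, \eqref{frostman} yields
\[
\int_{\|\bfxi\|\le1/\tau}|\widehat{\nu_n}|^2\,d\bfxi\le C\|\nu_n*\psi_\tau\|_2^2\le C\|\nu_n*\psi_\tau\|_\infty\le C\tau^{-r}(\tau+\eps_n)^r .
\]
Put $\mu_n=\nu_n*\psi_{\delta_n}$. Summing over dyadic shells, we obtain for $j_0\ge0$
\begin{align*}
\int_{\|\bfxi\|>2^{j_0}}|\widehat{\mu_n}|^2\|\bfxi\|^{-r}d\bfxi
&\le C\sum_{j>j_0}(2^{-j}+\eps_n)^r\min\{1,(2^j\delta_n)^{-2}\}\\
&\le C2^{-j_0r}+C\eps_n^r\log(2/\delta_n).
\end{align*}
The last term tends to zero. Also $\widehat{\mu_n}\to\widehat\nu$ pointwise and boundedly, and $\|\bfxi\|^{-r}$ is locally integrable. By \eqref{slice}, $T\mu_n\to T\nu$ in $L^2(\cA)$.

The functions $T\mu_n$ vanish for $\bfy$ outside a fixed ball, and on flats at distance more than $\delta_n$ from $Z_n$. Inside a fixed ball of $V$, passing from a convex set to its $\delta_n$-neighborhood adds volume at most $C\delta_n$, by Steiner's formula. Hence
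\[
\int_\cA(1-\chi_n)\,T\mu_n\,dF\le\|T\mu_n\|_2\,(CN_n\delta_n)^{1/2}\to0 .
\]
In the limit $\int(1-\chi)\,T\nu\,dF=0$. By the definition of $\nu$, this says that
\begin{equation}\label{closed}
\int_U\chi(F)\int\big[1-\chi\big(\bfm(F)+W^\perp\big)\big]\,dW\,dF=0,
\end{equation}
where $W$ is a uniformly distributed subspace of dimension $k$.

\emph{Step 4: the contradiction.} A uniformly random rotation of $V$ is uniformly distributed. So \eqref{closed} implies that for almost every small $\Omega$,
\begin{equation}\label{order}
\chi\cdot(1-\chi\circ\Phi_\Omega)=0\qquad\text{almost everywhere on }U .
\end{equation}
For small $\Omega$ the maps $\Phi_\Omega$ are diffeomorphisms of $U$ onto their images, and they depend smoothly on $\Omega$. Thus $\chi\circ\Phi_\Omega$ is continuous in $\Omega$ as an element of $L^1(U)$, and \eqref{order} holds for every small $\Omega$.

With $\Omega=\mathbf 0$ we see that $\chi\in\{0,1\}$ almost everywhere on $U$. In general we get $\chi\circ\Phi_\Omega\ge\chi$. For a test function $\zeta\ge0$ on $U$, the function $\tau\mapsto\int\zeta\,(\chi\circ\Phi_{\tau\Omega})\,dF$ is smooth, by a change of variables, and has a minimum at $\tau=0$. Its derivative vanishes there, so $X_\Omega\chi=0$ on $U$ in the sense of distributions. The brackets then annihilate $\chi$ as well. By Lemma~\ref{lem:bracket}(a), $\chi$ is constant on $U$. The constant is $0$ or $1$, which contradicts \eqref{half}.
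\end{proof}

\subsection{Recovery with Noise}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(ii)]
Fisher information does not increase under convolution, so $\cI(\bfP,\sigma)\le\cI(\bfP,0)\le k$. Theorem~\ref{thm:main}(ii) therefore gives the upper bound.

For the lower bound, consider a sequence $\sigma\to0$ and potentials $\phi_\sigma$ with $\overline\Delta_k(\phi_\sigma,\sigma)\le C\sigma^4$. The optimal value
\[
G_\sigma(F)=\min_\bfz\ \phi_\sigma(\bfz)+\frac{\dist(\bfz,F)^2}{2\sigma^2}
\]
is locally Lipschitz on $\cA$, because the minimizers are locally bounded. Let $F$ be a point of differentiability and $\widehat\bfx$ a minimizer. The smooth function $\phi_\sigma(\widehat\bfx)+\dist(\widehat\bfx,\cdot)^2/(2\sigma^2)$ touches $G_\sigma$ from above at $F$, so the two have the same differential. It follows that
\[
\bfu_\sigma:=\nabla_\bfy G_\sigma=(\bfy-\pi_V\widehat\bfx)/\sigma^2 ,
\]
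and that the derivative of $G_\sigma$ along any rotation about $\widehat\bfx$ vanishes. An infinitesimal rotation about $\bfm$ is the same rotation about $\widehat\bfx$ plus a translation by $\Omega(\widehat\bfx-\bfm)$. Hence
\begin{equation}\label{horizontal}
|X_\Omega G_\sigma|\le\|\Omega\|\,\|\bfu_\sigma\|\,\max_{\widehat\bfx}\|\widehat\bfx-\bfm\|\qquad\text{almost everywhere.}
\end{equation}
By Tweedie's formula, $\pi_V(\bfm_\sigma-\widehat\bfx)=\sigma^2(\bfu_\sigma+\nabla_\bfy\log q_\sigma)$. Together with \eqref{avg} this gives
\begin{equation}\label{score}
\sigma^{-4}\,\overline\Delta_k(\phi_\sigma,\sigma)\ge\int_\cA\|\bfu_\sigma+\nabla_\bfy\log q_\sigma\|^2\,q_\sigma\,dF .
\end{equation}

The functions $q_\sigma$, $\nabla_\bfy\log q_\sigma$ and $\bfm_\sigma$ converge locally uniformly, and $q>0$. So \eqref{score} shows that $\bfu_\sigma$ is bounded in $L^2_{\rm loc}$, while \eqref{avg} shows that $\max_{\widehat\bfx}\|\widehat\bfx-\bfm\|\to0$ in $L^2_{\rm loc}$. By \eqref{horizontal}, $X_\Omega G_\sigma\to0$ in $L^1_{\rm loc}$. It follows that $[X_\Omega,X_{\Omega'}]G_\sigma\to0$ in the sense of distributions.

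By Lemma~\ref{lem:bracket}(a), every smooth vector field on $\cA'$ is locally a smooth combination of these fields. Thus $\bfu_\sigma\to0$ in distributions on $\cA'$, and hence weakly in $L^2(K)$ for every compact $K\subset\cA'$. Restricting \eqref{score} to $K$ and expanding the square, we obtain
\[
\liminf\ \sigma^{-4}\,\overline\Delta_k(\phi_\sigma,\sigma)\ge\int_K\|\nabla_\bfy\log q\|^2\,q\,dF .
\]
As $K$ increases to $\cA'$, the right side tends to $\E_\bfP\,\cI(\bfP,0)$. This number is positive because a probability density on $V$ cannot be constant.
\end{proof}

\section{Conclusions}\label{sec5}

Separating the potential from the forward matrix does not limit the accuracy of recovery from exact data. One potential comes arbitrarily close to the Bayes risk for all matrices, whatever the prior. With noise and orthonormal rows, it loses at most the denoising of the observed components. For Gaussian mixtures and random projections this loss is unavoidable to leading order.

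These results have two consequences for MR-MAP. First, over all regular potentials, a nearly optimal error on exact data says nothing about the Gibbs density. In this setting, stable identification of the density has to come from restrictions on the model, such as the compact parametric families with a unique risk minimizer assumed in \cite{HET}. Second, accuracy across matrices has to be paid for with nonconvexity. Lifting a convex potential to a higher dimension does not help when the lifted problem is solved exactly, since minimizing over the hidden variables leaves a convex function. A network that receives the matrix as an input is not subject to this limit.

Our theorems concern global minimizers and population errors; they provide neither an algorithm nor a sample complexity. We have not matched the two exponents in Theorem~\ref{thm:cost}(i), and the lower bounds do not cover ranks $1$ and $p-1$ or designs restricted to coordinate masks. Since the wells are built recursively, it would also be interesting to know whether a deep network can represent them with polynomially many parameters.

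\appendix
\section{Regarding the approximation of posterior means}\label{app}

We prove Lemma~\ref{lem:approx}. Let $b(V)=\E\|\pi_V^\perp(\bfx-\E(\bfx\mid\bfy))\|^2$ with $\bfy=\pi_V\widetilde\bfx$. We first show that $b$ is continuous.

The subspace $\{\mathbf 0\}$ is isolated, so let $V_n\to V\ne\{\mathbf 0\}$. For large $n$ we can write $V_n=O_nV$ with orthogonal matrices $O_n\to\bfI$. Since the noise is isotropic, $b(V_n)$ equals $b(V)$ computed for the prior $f\circ O_n$. These priors converge to $f$ in $L^1((1+\|\bfx\|^2)\,d\bfx)$.

Let $g_0,\bfg_1,g_2$ be the densities on $V$ of the measures
\[
A\mapsto\E\,1_A(\bfy),\qquad A\mapsto\E\big(1_A(\bfy)\,\pi_V^\perp\bfx\big),\qquad A\mapsto\E\big(1_A(\bfy)\,\|\pi_V^\perp\bfx\|^2\big).
\]
Then $b(V)=\int_V(g_2-\|\bfg_1\|^2/g_0)$. The integrand lies between $0$ and $g_2$. It is taken to be $0$ where $g_0=0$, and there $g_2=0$ almost everywhere. The three densities for $f\circ O_n$ converge in $L^1(V)$ to those for $f$. Every subsequence has a further subsequence along which they converge almost everywhere. Dominated convergence, with dominating functions that converge in $L^1$, gives $b(V_n)\to b(V)$.

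For each subspace $V_0$ there is a smooth compactly supported $\bfh_0:\R^p\to\R^p$ such that
\begin{equation}\label{localapprox}
\E\|\pi_V^\perp(\bfx-\bfh_0(\pi_V\widetilde\bfx))\|^2<b(V)+\eps
\end{equation}
at $V=V_0$, because such functions are dense in $L^2$ of the law of the data. Both sides are continuous in $V$, so \eqref{localapprox} holds in a neighborhood of $V_0$. The set of all subspaces is compact. Take a finite cover by such neighborhoods, with functions $\bfh_i$ and a subordinate Lipschitz partition of unity $\theta_i$, and put
\[
\bfh(V,\bfy)=\sum_i\theta_i(V)\,\bfh_i(\bfy).
\]
This function is bounded and Lipschitz. By convexity it satisfies \eqref{localapprox} for every $V$. Finally, the orthogonality property of conditional expectation gives
\[
\E\|\pi_V^\perp(\bfh(V,\bfy)-\E(\bfx\mid\bfy))\|^2=\E\|\pi_V^\perp(\bfx-\bfh(V,\bfy))\|^2-b(V)<\eps ,
\]
which proves the lemma. \qed

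\end{document}
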